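# Utilitarian Algorithm Scheduling: Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Utilitarian configuration procedures look for the single algorithm with the highest expected utility of runtime. A schedule that shares the processor among several algorithms can be far better, but the best schedule is hard to compute. We determine how hard, for every runtime utility function $u$ that is left-continuous and jumps only at rational times. We characterize a constant $\alpha(u)$ such that one randomized polynomial-time procedure attains an $\alpha(u)$ fraction of the optimal utility, up to any fixed additive error, while attaining any larger fraction is NP-hard. When $u$ is log-concave, $\alpha(u)$ is the best constant in a one-dimensional inequality of Hardy type. It is about $0.665$ for the uniform utility, which represents capped mean runtime, and about $0.654$ for the PAR2 utility. We also show that the classical greedy schedule attains the best polynomial-time ratio for all utility functions at once when runs are short.

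## 1 Introduction

Graham, Leyton-Brown and Roughgarden (2023a) argued that algorithms should be compared by the expectation of a bounded, decreasing utility of runtime. They then showed how to find a nearly best algorithm under this objective from capped runs (2023b). Later work extended their procedure to infinite parameter spaces and made it practical (Graham and Leyton-Brown, 2025; Graham et al., 2026). All of these procedures return one algorithm. Heuristics tend to succeed on different instances, however, so it often pays to interleave several and stop when one finishes (Huberman et al., 1997; Gomes and Selman, 2001). We ask how much of the utility of the best such *schedule* an efficient procedure can deliver.

For mean runtime the corresponding question is settled. Learning schedules was studied by Sayag et al. (2006) and Streeter et al. (2007). The latter showed that a greedy schedule is within a factor 4 of optimal, which matches the hardness result of Feige et al. (2004). For a hard deadline the answer is the $1-1/e$ of budgeted maximum coverage (Feige, 1998; Khuller et al., 1999). When all runs have equal length, tight ratios are also known for $\ell_p$ norms of runtime (Golovin et al., 2008; Bansal et al., 2021). For a general utility function, one can approximate $u$ by a step function and obtain $1-1/e$ from the algorithm of Kulik et al. (2009). We know of no better guarantee, and no tight bound, for the continuous utility functions used in algorithm configuration.

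Several of our tools come from this literature. Our hard inputs combine differently weighted copies of a set cover instance, as in Feige et al. (2004). Our procedure enumerates a few important choices and rounds the rest, as in Kulik et al. (2009). It optimizes the concave objective that arises from Poisson rounding, following Dughmi et al. (2011). Matching an algorithm to a hardness result through a common gap constant is in the spirit of Raghavendra (2008) and Vondrák (2013). Barman et al. (2021) gave such a classification for rewards that depend on how many times an element is covered. Here the reward depends on when it is first covered.

This paper identifies the approximation threshold $\alpha(u)$ for each utility function in the class defined in Section 2. Our procedure, Poisson Scheduling, attains it up to any fixed additive error (Theorem 3), and exceeding it is NP-hard (Theorem 1). Runtimes may be arbitrarily correlated across algorithms, runs may have any length, and they may be suspended and resumed.

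We then evaluate the threshold. It is at most an explicit constant $h(u)$, which the greedy schedule attains when runs are short (Theorem 2). Long runs can push the threshold strictly below $h(u)$ (Proposition 1), but they never do so when $u$ is log-concave (Theorem 4). This class includes the deadline, uniform, exponential and penalized average runtime (PAR) utilities.

## 2 Setup

A *utility function* is a nonincreasing $u:[0,\infty]\to[0,1]$ with $u(0)=\lim_{t\to0}u(t)=1$ and $u(\infty)=\lim_{t\to\infty}u(t)=0$. We assume that $u$ is left-continuous and jumps only at rational times. We write $u(t)=K([t,\infty))$, where $K$ is the law of a random deadline, and we set $\Phi(t)=\int_0^t u$.

There are $n$ algorithms and a distribution over instances $j$. Algorithm $i$ needs time $t_{ij}$ on instance $j$, which is a positive rational or $\infty$. A *table* lists these runtimes for finitely many instances with rational probabilities.

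A *schedule* $a$ specifies the time $a_i(t)$ that algorithm $i$ has received by time $t$. Each $a_i$ is nondecreasing with $a_i(0)=0$, and $\sum_i a_i$ is 1-Lipschitz. Procedures output schedules as finite lists of runs. The runtime CDF and expected utility of a schedule are
$$F_a(t)=\Pr_j\big[t_{ij}\le a_i(t)\text{ for some }i\big],\qquad U(a)=\int F_a\,dK .$$
Let $\mathrm{OPT}=\sup_aU(a)$.

**Definition 1.** A schedule $a$ is *$(\rho,\epsilon)$-optimal* if $U(a)\ge\rho\,\mathrm{OPT}-\epsilon$.

Our first lemma lets us work with finitely many deadlines.

**Lemma 1.** *For any $\theta>0$ there is a law $\bar K$ with rational masses $\pi_1,\dots,\pi_R$ on rational points $0<\kappa_1<\dots<\kappa_R$ such that $|\int F\,dK-\int F\,d\bar K|\le\theta$ for every nondecreasing $F$ with values in $[0,1]$.*

*Proof.* The atoms of $K$ are rational, so we can choose rational points such that each complementary open interval has mass at most $\theta/2$. Move the mass of each interval to an adjacent point and perturb the masses to rationals. Every half-line changes mass by at most $\theta$, and $F$ is an average of indicators of half-lines. ∎

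The threshold will be defined through a simpler problem, in which algorithms do not overlap. A *task system* is a finite list of tasks. Task $i$ has a weight $w_i>0$ and a runtime CDF $F_i$ of one of two kinds.

- A *rigid* task has a finitely supported, positive runtime.
- A *soft* task has a *length* $\ell_i>0$ and $F_i(y)=\min(1,y/\ell_i)$.

All data are rational unless we say otherwise. The value of the system is
$$V=\sup_a\sum_iw_i\int F_i(a_i(\kappa))\,dK(\kappa).$$
Its *blind version* replaces the CDF of each soft task by $1-e^{-y/\ell_i}$ and leaves rigid tasks unchanged. Let $B$ be the value of the blind version.

**Definition 2.** The *threshold* of $u$ is $\alpha(u)=\inf B/V$, over all task systems with $V>0$.

Systems without rigid tasks can be solved explicitly. Call $w_i/\ell_i$ the *density* of task $i$. Let $\sigma(x)$ be the total length of the tasks with density above $e^{-x}$, and let
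$$\tau(x)=\int_{-\infty}^x\sigma .$$
Let $P(y)$ and $G(y)$ be the largest expected weight that can be finished in $y$ units of time, in the original and blind versions respectively.

**Lemma 2.** *In a system of soft tasks with real data, one schedule attains $P(y)$ for all $y$, and one attains $G(y)$ for all $y$. Both functions are concave, and their derivatives are almost everywhere*
$$p(y)=\int_{\mathbb R} e^{-x}\mathbf 1[\sigma(x)>y]\,dx,\qquad g(y)=\int_{\mathbb R} e^{-x}\mathbf 1[\tau(x)>y]\,dx .$$
*Moreover $G(y)=\sum_i(w_i-g(y)\ell_i)^+$, and*
$$V=\int_0^\infty up=\int_{\mathbb R} e^{-x}\Phi(\sigma(x))\,dx,\qquad B=\int_0^\infty ug=\int_{\mathbb R} e^{-x}\Phi(\tau(x))\,dx .$$

*Proof.* In the original version, run the tasks in order of decreasing density. In the blind version, let $x$ increase and give task $i$ time $\ell_i(x+\ln(w_i/\ell_i))^+$. This uses total time $\tau(x)$. Every started task then has marginal rate $e^{-x}$ and no other task has a larger one, so the allocation is optimal by concavity. Task $i$ has finished weight $(w_i-e^{-x}\ell_i)^+$. The last display follows from Fubini's theorem. ∎

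We call this blind schedule *water-filling*. Note that it does not depend on $u$.

**Definition 3.** The *Hardy constant* $h(u)$ is the largest $h$ such that
$$\int_{\mathbb R} e^{-x}\Phi(\tau(x))\,dx\ \ge\ h\int_{\mathbb R} e^{-x}\Phi(\sigma(x))\,dx \tag{1}$$
for every nondecreasing $\sigma\ge0$ for which $\tau(x)=\int_{-\infty}^x\sigma$ is finite.

When $\Phi$ is a power, substituting $\lambda=e^{-x}$ turns (1) into Copson's reverse form of Hardy's inequality (Hardy et al., 1952).

**Lemma 3.** *The constant $h(u)$ is the infimum of $B/V$ over systems of soft tasks, and $1-1/e\le\alpha(u)\le h(u)$. If $\int_0^\infty u(t)t^{-1/e}dt<\infty$, then $h(u)\le e^{-1/e}$.*

*Proof.* Every $\sigma$ in Definition 3 is almost everywhere an increasing limit of step functions that come from systems of soft tasks. Lemma 2 and monotone convergence give the first claim, and hence $\alpha\le h$. The bound $\alpha\ge1-1/e$ follows from $1-e^{-z}\ge(1-1/e)\min(1,z)$.

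For the last claim take $\tau(x)=e^{ex}$, so that $\sigma(x)=\tau(x+1/e)$. The left side of (1) equals $\int u(t)t^{-1/e}dt$, and the integral on the right is $e^{1/e}$ times as large. ∎

In particular, every utility function with $u(t)=O(1/t)$ has a threshold between $0.632$ and $0.693$.

## 3 Scheduling Procedures

We begin with a hypothetical scheduler whose performance bounds that of every efficient procedure. We then analyze the greedy procedure, which is optimal for short runs but can fail completely for long ones. Finally we give a procedure that attains the threshold on all inputs. The longer proofs are in Appendix A.

### 3.1 Hypothetical Blind Scheduler

Think of a soft task as a family of instances that is covered exactly by many short runs of total length $\ell$. A scheduler who knows these runs makes linear progress. A blind scheduler, who cannot tell them from decoys that overlap at random, solves only a $1-e^{-y/\ell}$ fraction in time $y$. The hardness of set cover shows that an efficient procedure can be forced to do no better.

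**Theorem 1.** *For every $\rho>\alpha(u)$ there is an $\epsilon>0$ such that finding a $(\rho,\epsilon)$-optimal schedule for a given table is NP-hard. If $\rho>h(u)$, there is an $\epsilon>0$ for which this holds even on tables whose finite runtimes are all at most $d$, for any fixed $d>0$.*

The proof replaces each soft task of a nearly worst system with a copy of one hard set cover instance.

### 3.2 Greedy Procedure

The greedy procedure of Streeter et al. (2007) builds a list of slots $(i,y)$, each of which runs algorithm $i$ for time $y$. Say that a slot *handles* the instances with $t_{ij}\le y$. At each step the procedure appends the slot that maximizes the newly handled probability divided by $y$. It stops when nothing more can be handled.

**Theorem 2.** *Suppose that all finite runtimes in a table are at most $d$. Then the greedy schedule is $(h(u),\epsilon_d)$-optimal for every utility function $u$ simultaneously, where $\epsilon_d=\int\min(1,d/\kappa)\,dK(\kappa)$.*

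Since $\epsilon_d\to0$ as $d\to0$, Theorems 1 and 2 match. When runs are short, knowing the user's utility function cannot improve the worst-case ratio.

Long runs are a different matter. Take a deadline of 1. Suppose one algorithm solves every instance in time 1, and another solves a $2\eta$ fraction in time $\eta$. The greedy procedure runs the second algorithm first and earns $2\eta$, although $\mathrm{OPT}=1$.

### 3.3 Poisson Scheduling

Fix $\bar K$ as in Lemma 1. An *item* $c$ consists of an algorithm $i$ and times $c_1\le\dots\le c_R$, not all zero, each equal to zero or to a finite runtime of $i$ in the table. It stands for the promise that $i$ will have received time $c_r$ by deadline $\kappa_r$. The item *covers* the pair $(j,r)$ if $t_{ij}\le c_r$.

A set of items is *feasible* if $\sum_c c_r\le\kappa_r$ for all $r$. Its *score* is the probability that it covers $(j,r)$, where $j$ is drawn from the table and $r$ independently from $\pi$. A feasible set defines a schedule in $R$ phases: in phase $r$, resume each algorithm until it has received the largest $c_r$ among its items. Phase $r$ ends by time $\kappa_r$, so the utility of this schedule under $\bar K$ is at least the score.

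**Algorithm 1: Poisson Scheduling**

**Inputs:** a table; utility function $u$; rational parameters $\epsilon,\delta\in(0,1)$.

1. Set $\theta=\epsilon/10$ and take $\bar K$ from Lemma 1. Set $\zeta=\theta^3/R$ and $M=\lceil R/(\zeta\theta)\rceil$.
2. For each feasible set $H$ of at most $M$ items, let $\beta_r=\kappa_r-\sum_{c\in H}c_r$. Call an item *small* if $c_r\le\zeta\beta_r$ for all $r$. Maximize, to within $\theta$, the concave function
$$\Gamma_H(z)=\mathbb E_{j,r}\Big[1-\mathbf 1[H\text{ does not cover }(j,r)]\,\exp\Big(-\sum_{c\text{ covers }(j,r)}z_c\Big)\Big]$$
over vectors $z\ge0$ that are supported on small items and satisfy $\sum_cz_cc_r\le\beta_r$ for all $r$.
3. Take the best pair $(H,z)$. Add each item $c$ to $H$ independently with probability $\min(1,(1-\theta)z_c)$.
4. Make $\lceil\ln(1/\delta)/\theta\rceil$ independent trials of step 3. Return the schedule of the feasible outcome with the highest score, or the empty schedule if there is none.

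**Theorem 3.** *For every utility function $u$, Poisson Scheduling returns an $(\alpha(u),\epsilon)$-optimal schedule with probability at least $1-\delta$. For fixed $u$ and $\epsilon$, it runs in time polynomial in the size of the table and $\ln(1/\delta)$.*

The procedure never computes $\alpha(u)$. The proof turns an optimal schedule into a task system, making an algorithm rigid if it is the first to solve many instances and soft otherwise. It then shows that step 2 can imitate the best blind schedule for that system. Together with Theorem 1, this makes $\alpha(u)$ the exact threshold for randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The guarantee carries over to the configuration setting, where the instance distribution is unknown and runs must be capped.

**Corollary 1.** *Choose a captime $\kappa$ with $u(\kappa)\le\epsilon/8$. Run each algorithm with this captime on the same $O((n+\ln(1/\delta))/\epsilon^2)$ random instances. From these runs, Poisson Scheduling finds a schedule that is $(\alpha(u),\epsilon)$-optimal for the true distribution with probability at least $1-\delta$.*

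*Proof.* Record capped runs as $\infty$. This does not affect the empirical value of $F_a(t)$ for $t\le\kappa$. The sets $\{t:t_i\le y_i\text{ for some }i\}$ have VC dimension $n$. By uniform convergence (Talagrand, 1994), with probability $1-\delta/2$ all these empirical values are accurate to within $\epsilon/8$. The utility of every schedule is then accurate to within $\epsilon/4$. Apply Theorem 3 with parameters $\epsilon/2$ and $\delta/2$. ∎

## 4 Evaluating the Threshold

The definition of $\alpha(u)$ involves rigid tasks, which bring in the combinatorics of knapsack problems. We now show that they can be dropped for a broad class of utility functions.

**Log-Concave Utilities.** We call $u$ log-concave if $\ln u$ is concave, with the value $-\infty$ allowed. This means that the deadline has a nondecreasing hazard rate.

**Theorem 4.** *If $u$ is log-concave, then $\alpha(u)=h(u)$.*

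The key step is that (1) implies a truncated version of itself with the same constant.

**Lemma 4.** *Let $u$ be log-concave and let $h=h(u)$. For every system of soft tasks and every $s\in[0,\infty]$,*
$$h\int_0^s up\ \le\ h\int_0^s ug+(1-h)\int_0^\infty ug .$$

Intuitively, the blind scheduler has two options. It can run the rigid tasks exactly when the optimal schedule does, or it can discard them and give their time to the soft tasks. Taking the first option with probability $h$ earns an $h$ fraction of the rigid value. Lemma 4 says that the second option makes up for what the soft tasks lose under the first.

**Explicit Values.** Rescaling time does not change $h(u)$. We may therefore write the uniform utility used by Graham et al. (2023b) as $(1-t)^+$. Likewise, we may write the PAR2 utility of Graham et al. (2026) as $1-t$ for $t\le1/2$ and $0$ afterwards.

**Corollary 2.** *For the uniform utility, $\alpha(u)\approx0.665$. It is the root $\gamma\in(0.66,0.67)$ of*
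$$(1-\gamma)\exp\Big(\frac{\pi-\arctan\sqrt{4/\gamma-1}}{\sqrt{4/\gamma-1}}\Big)=\sqrt\gamma .$$
*For the PAR2 utility, $\alpha(u)\approx0.654$.*

**Long Runs Can Matter.** Theorem 4 does not extend to all utility functions.

**Proposition 1.** *For the Pareto utility $u_0(t)=\min(1,t^{-\nu})$, we have $\alpha(u_0)\to1$ as $\nu\to0$. There is also a utility function with $\alpha(u)<0.79$ and $h(u)>0.81$.*

## 5 Conclusion

We have determined the polynomial-time approximation threshold for utilitarian algorithm schedules, up to an arbitrarily small additive error. One procedure attains it for each utility function and can work from capped runs. For log-concave utilities, and for all utilities when runs are short, the threshold is the best constant in (1).

Two questions remain. The log-Laplace utility used by Graham et al. (2023b) is not log-concave. Theorems 1 to 3 apply to it and Lemma 3 places its threshold in $[1-1/e,e^{-1/e}]$, but we have not shown that this threshold equals $h(u)$. Also, the degree of the polynomial in Theorem 3 grows quickly with $1/\epsilon$, so a practical procedure with the same ratio is still to be found.

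## References

Bansal, N., Batra, J., Farhadi, M., and Tetali, P. (2021). Improved approximations for min sum vertex cover and generalized min sum set cover. *SODA*.

Barman, S., Fawzi, O., and Fermé, P. (2021). Tight approximation guarantees for concave coverage problems. *STACS*.

Dughmi, S., Roughgarden, T., and Yan, Q. (2011). From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *STOC*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

Feige, U., Lovász, L., and Tetali, P. (2004). Approximating min sum set cover. *Algorithmica*, 40(4).

Golovin, D., Gupta, A., Kumar, A., and Tangwongsan, K. (2008). All-norms and all-$L_p$-norms approximation algorithms. *FSTTCS*.

Gomes, C. P. and Selman, B. (2001). Algorithm portfolios. *Artificial Intelligence*, 126.

Graham, D. R. and Leyton-Brown, K. (2025). Utilitarian algorithm configuration for infinite parameter spaces. *ICLR*. arXiv:2405.18246.

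Graham, D. R., Leyton-Brown, K., and Roughgarden, T. (2023a). Formalizing preferences over runtime distributions. *ICML*. arXiv:2205.13028.

Graham, D. R., Leyton-Brown, K., and Roughgarden, T. (2023b). Utilitarian algorithm configuration. *NeurIPS*. arXiv:2310.20401.

Graham, D., Rojas Velez, E., and Leyton-Brown, K. (2026). Practical, utilitarian algorithm configuration. arXiv:2510.14683.

Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952). *Inequalities*, 2nd edition. Cambridge University Press.

Huberman, B. A., Lukose, R. M., and Hogg, T. (1997). An economics approach to hard computational problems. *Science*, 275.

Khuller, S., Moss, A., and Naor, J. (1999). The budgeted maximum coverage problem. *Information Processing Letters*, 70(1).

Kulik, A., Shachnai, H., and Tamir, T. (2009). Maximizing submodular set functions subject to multiple linear constraints. *SODA*.

Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? *STOC*.

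Sayag, T., Fine, S., and Mansour, Y. (2006). Combining multiple heuristics. *STACS*.

Streeter, M., Golovin, D., and Smith, S. F. (2007). Combining multiple heuristics online. *AAAI*.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22(1).

Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1).

## A Deferred Proofs

### Proof of Theorem 1

We use the following form of the theorem of Feige (1998), given by Feige et al. (2004). For all $C,\eta>0$, given a set system and an integer $k$, it is NP-hard to distinguish these two cases.

- *Yes:* some $k$ sets cover all elements.
- *No:* for every $q\le Ck$, any $q$ sets cover at most a $1-(1-1/k)^q+\eta$ fraction of the elements.

Inputs with bounded $k$ can be solved by enumeration, so we may assume that $k$ exceeds any given constant. Taking $C$ and $k$ large and adjusting $\eta$, the No case then gives the bound $1-e^{-q/k}+\eta$ for every $q$. In the Yes case, ordering the $k$ sets greedily makes the first $q$ of them cover at least a $q/k$ fraction.

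We may assume $\rho\le1$. Choose a task system with $B<\rho V$, and scale its weights to sum to one. Let $\eta=(\rho V-B)/5$ and assume $k\ge1/\eta$.

Build a table in which an instance belongs to task $i$ with probability $w_i$. A rigid task has one algorithm, whose runtime on that task's instances has CDF $F_i$. A soft task has its own copy of the set system, and its instances are uniformly random elements. It has one algorithm for each set, which solves that set's elements in time $\ell_i/k$. All other runtimes are infinite.

In the Yes case, running the covering sets in order solves at least a $\min(1,y/\ell_i)-1/k$ fraction of soft task $i$ in time $y$. Hence $\mathrm{OPT}\ge V-\eta$.

In the No case, time $y$ spent on soft task $i$ completes at most $yk/\ell_i$ runs. These solve at most a $1-e^{-y/\ell_i}+\eta$ fraction of it. Hence $\mathrm{OPT}\le B+\eta$.

A $(\rho,\eta)$-optimal schedule therefore has utility at least $\rho V-2\eta=B+3\eta$ in the Yes case and at most $B+\eta$ in the No case. By Lemma 1 its utility can be computed to within $\eta/2$ in polynomial time, which distinguishes the cases.

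If $\rho>h(u)$, Lemma 3 lets us use only soft tasks. All finite runtimes are then at most $d$ once $k$ is large. ∎

### Proof of Theorem 2

Let $Q(t)$ interpolate linearly the probability handled at the ends of the greedy slots, with $Q(0)=0$ and $Q$ constant after the last slot. Let $q(t)$ be its right derivative. Slots have length at most $d$, so the greedy schedule's CDF at time $t+d$ is at least $Q(t)$.

Fix any schedule $a$. When the slot containing time $t$ was chosen, a slot $(i,a_i(s))$ would have newly handled probability at most $q(t)a_i(s)$. Summing over $i$ gives
$$F_a(s)\le Q(t)+s\,q(t)\qquad\text{for all }s,t\ge0 .$$
The same inequality holds for the least concave majorant $P$ of the step function $F_a$. Regard each increasing linear piece of $P$ as a soft task, whose length and weight are the piece's horizontal and vertical extents. Let $G$ and $g$ be as in Lemma 2, and define the nonincreasing function
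$$\Lambda(\lambda)=\max_{s\ge0}\big(P(s)-\lambda s\big)=\sum_i(w_i-\lambda\ell_i)^+ .$$
We have $Q(t)\ge\Lambda(q(t))$ and $G(t)=\Lambda(g(t))$. So $Q(t)<G(t)$ would imply $q(t)>g(t)$. Since $Q(0)=G(0)$, it follows that $Q\ge G$ everywhere.

Concavity gives $G((\kappa-d)^+)\ge(1-d/\kappa)^+G(\kappa)$, and $G\le1$. The greedy schedule therefore has utility at least
$$\int G\,dK-\epsilon_d\ \ge\ h(u)\int P\,dK-\epsilon_d\ \ge\ h(u)\,U(a)-\epsilon_d . \qquad ∎$$

### Proof of Theorem 3

A table with $m$ instances has at most $n(m+1)^R$ items, and $R$ and $M$ are constants. Step 2 thus solves polynomially many concave programs over bounded polytopes, each in polynomial time by the ellipsoid method. It remains to prove the guarantee. Write $\alpha=\alpha(u)$.

**From an optimal schedule to a task system.** Let $a$ be an optimal schedule under $\bar K$. One exists because only finitely many values are possible. Credit each instance that $a$ solves by time $\kappa_R$ to the algorithm that solves it first, breaking ties arbitrarily. Define
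$$\phi_i(y)=\Pr_j[\,j\text{ is credited to }i\text{ and }t_{ij}\le y\,].$$
Then $F_a(\kappa_r)=\sum_i\phi_i(a_i(\kappa_r))$ for every $r$. Call $i$ *heavy* if the probability credited to it exceeds $1/M$, and *light* otherwise. At most $M$ algorithms are heavy.

For each heavy $i$, create a rigid task with $w_iF_i=\phi_i$. For each light $i$, consider the least concave majorant of $\phi_i$. Its vertices $0=y_0<y_1<\cdots$ are points where it equals $\phi_i$, and the positive ones are runtimes of $i$. For each $k\ge1$, create a soft task of length $y_k-y_{k-1}$ and weight $\phi_i(y_k)-\phi_i(y_{k-1})$. The densities of these tasks decrease in $k$.

The total weight is at most one. Spending time $y$ on the tasks of a light algorithm $i$, in order, finishes weight at least $\phi_i(y)$. Two uses of Lemma 1 therefore give $V\ge\mathrm{OPT}-2\theta$. Since $B\ge\alpha V$, some schedule for the blind version has value at least $\alpha\,\mathrm{OPT}-4\theta$ under $\bar K$.

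**From the blind schedule to a solution of step 2.** For each heavy algorithm, round the times it has received at $\kappa_1,\dots,\kappa_R$ down to runtimes in the table or to zero. This does not change the values of $\phi_i$. Let $H$ be the resulting feasible set of items. The soft tasks receive total time at most $\beta_r$ by deadline $\kappa_r$.

For each light $i$, redistribute the total time of its tasks among them by water-filling. By Lemma 2 this does not reduce the value. Let $\mu_{kr}$ be the time its $k$th task has received by $\kappa_r$, divided by that task's length. Then $\mu_{kr}$ is nonincreasing in $k$ and nondecreasing in $r$.

For $\xi>0$, let $k_r(\xi)$ be the number of indices $k$ with $\mu_{kr}>\xi$. The vector $(y_{k_1(\xi)},\dots,y_{k_R(\xi)})$ is either zero or an item of algorithm $i$. Let $z_c$ be the Lebesgue measure of the set of $\xi$ that yield item $c$. Summing over the items of $i$,
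$$\sum_cz_cc_r=\sum_k(y_k-y_{k-1})\mu_{kr},$$
which is the time the tasks of $i$ have received by $\kappa_r$. So $z$ satisfies the budget constraints.

Suppose $j$ is credited to $i$ and $y_{k-1}<t_{ij}\le y_k$. Then the items of $i$ that cover $(j,r)$ have total $z$-mass $\mu_{kr}$. The probability of such instances is exactly the weight of the $k$th task.

Let $\Gamma'(z)\le\Gamma_H(z)$ be the objective obtained when an instance may be covered only by items of the algorithm it is credited to. We have shown that $\Gamma'(z)$ equals the value of the blind schedule under $\bar K$.

Now set $z_c=0$ for all items that are not small. For each $r$, the budget constraint implies that items with $c_r>\zeta\beta_r$ have total mass at most $1/\zeta$. So we remove mass at most $R/\zeta$. These items belong to light algorithms, so the partial derivative of $\Gamma'$ in each of them is at most $1/M$. The loss is at most $R/(\zeta M)\le\theta$. Allowing for the optimization error, the pair chosen in step 3 satisfies
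$$\Gamma_H(z)\ge\alpha\,\mathrm{OPT}-6\theta .$$

**Rounding.** Since $\min(1,y)\ge1-e^{-y}$, the expected score of a trial is at least $\Gamma_H((1-\theta)z)$. By concavity this is at least $\Gamma_H(z)-\theta$.

The sum of $c_r$ over the added items has mean at most $(1-\theta)\beta_r$ and variance at most $\zeta\beta_r^2$. By Chebyshev's inequality, a trial is infeasible with probability at most $R\zeta/\theta^2=\theta$. If we give infeasible trials score zero, the expected score is at least $\alpha\,\mathrm{OPT}-8\theta$.

A random variable in $[0,1]$ is at least its mean minus $\theta$ with probability at least $\theta$. So with probability at least $1-\delta$, the best trial scores at least $\alpha\,\mathrm{OPT}-9\theta$. Returning from $\bar K$ to $K$ costs one more $\theta$. ∎

### Proof of Lemma 4

A log-concave utility function has an exponentially small tail. By Lemma 3 we can therefore write $h=1-1/e+\eta$ with $0\le\eta<0.061$. We must show that
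$$\Psi(s)=(1-h)\int_0^\infty ug+h\int_0^su\,(g-p)$$
is nonnegative. Clearly $\Psi(0)\ge0$, and $\Psi(\infty)\ge0$ by (1). Suppose that $\Psi$ has a negative minimum, attained at $s\in(0,\infty)$.

**Normalization.** The function $u$ is positive in a neighborhood of $s$, since otherwise $\Psi(s)=\Psi(\infty)$. Also, $p$ is a step function and $g$ is continuous and strictly decreasing. Minimality therefore forces $g<p$ just to the left of $s$ and $g>p$ just to the right. Thus $p(s^-)>g(s)>p(s^+)$, and the tasks of density above $g(s)$ have total length exactly $s$.

Rescale time and weights so that $s=1$ and $g(1)=1$. Multiply $u$ and $K$ by a constant so that $u(1)=1$. None of this affects (1). We now have $\sigma(0)=\tau(0)=1$, which gives three facts.

- $G(1)=P(1)-1$, by the formula for $G$ in Lemma 2.
- $P(1)\ge e$, by Jensen's inequality, because $\int_0^1\ln p=\tau(0)=1$.
- $g(t)\ge e^{1-t}$ for $t\ge1$, because $\tau(x)\ge1+x$ for $x\ge0$.

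Let $D=\int_0^1u\,(hp-g)$. The assumption $\Psi(1)<0$ and the third fact imply
$$D>(1-h)\int_1^\infty u(t)e^{1-t}\,dt. \tag{2}$$
Define $\lambda\in[0,\infty]$ by $u(3)=e^{-2\lambda}$. When $\lambda$ is finite, log-concavity gives $u(t)\ge e^{-\lambda(t-1)}$ on $[1,3]$ and the reverse inequality elsewhere. We bound $D$ in two ways.

**A bound from times after 1.** Replace $\sigma(x)$ by $2e^{2x}$ for $x>0$. The result is still nondecreasing, and its integral is $e^{2x}$ for $x\ge0$. The formulas of Lemma 2 give the same $p$ and $g$ as before on $(0,1)$. For $t>1$ they give $\min(1,\sqrt{2/t})$ and $t^{-1/2}$ respectively. Applying (1) to this function yields
$$D\le\int_1^\infty u(t)\Big(t^{-1/2}-h\min\big(1,\sqrt{2/t}\big)\Big)dt .$$
Together with (2), this shows that $\int_1^\infty u\Delta>0$, where
$$\Delta(t)=t^{-1/2}-h\min\big(1,\sqrt{2/t}\big)-(1-h)e^{1-t}.$$

We have $\Delta(1)=0$. On $(1,2)$ the function $\Delta$ decreases, because $t^{3/2}e^{1-t}<1.12<1/(2(1-h))$. On $[2,\infty)$ the function $\sqrt t\,\Delta(t)$ increases. So $\Delta$ changes sign at most once, from negative to positive. Direct integration gives
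$$\int_1^3\Delta=2(\sqrt3-1)-h(2\sqrt6-3)-(1-h)(1-e^{-2})\le-(0.054+\eta).$$
It follows that $\int_1^t\Delta\le0$ for all $t\in[1,3]$. Since $u$ is nonincreasing,
$$\int_1^3u\Delta\le-(0.054+\eta)\,u(3).$$
In particular $\lambda$ is finite, since otherwise $\int_1^\infty u\Delta\le0$.

For $t\ge3$ we have $\Delta(t)\le(1-h\sqrt2)/\sqrt3\le0.062-0.8\eta$, and this last quantity is positive. If $\lambda>0$, we also have $\int_3^\infty u\le u(3)/\lambda$. Positivity of $\int_1^\infty u\Delta$ then implies
$$\lambda(0.054+\eta)<0.062-0.8\eta,$$
which holds trivially when $\lambda=0$. The function $(0.062-0.054\lambda)e^\lambda$ has maximum $0.054e^{4/27}<0.063$. Rearranging gives
$$\eta e^\lambda\le\frac{0.063}{0.8+\lambda}\le\frac{0.08}{1+\lambda}. \tag{3}$$

**A bound from times before 1.** As in Lemma 3, $G\ge(1-1/e)P$. So $hP(y)-G(y)\le\eta P(1)$ for $y\le1$. For $t\le1$ we have $u(t)=1+K([t,1))$, and therefore
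$$\begin{aligned}
D&=hP(1)-G(1)+\int_{(0,1)}(hP-G)\,dK\\
&\le1-(1/e-\eta)P(1)+(u(0)-1)\,\eta P(1)&&\text{(first fact)}\\
&\le1-(1/e-\eta e^\lambda)P(1)&&(u(0)\le e^\lambda)\\
&\le e\,\eta e^\lambda&&\text{(second fact and (3))}\\
&\le\frac{0.22}{1+\lambda}&&\text{(by (3))}.
\end{aligned}$$
On the other hand, (2) and $1-h>0.3$ give
$$D>0.3\int_1^3e^{-(1+\lambda)(t-1)}dt\ge\frac{0.3\,(1-e^{-2})}{1+\lambda}>\frac{0.25}{1+\lambda}.$$
This is a contradiction. ∎

### Proof of Theorem 4

Write $h=h(u)$. By Lemma 3 it suffices to show that $B\ge hV$ for every task system. Fix a schedule for the original version, and let $W$ be the value it earns from rigid tasks. Let $P,G,p,g$ describe the soft tasks alone.

Let $Y(t)$ be $t$ minus the time spent on rigid tasks by time $t$. It is nondecreasing and 1-Lipschitz. Define $T(y)=\inf\{t:Y(t)\ge y\}$, with $\inf\emptyset=\infty$, and let $\tilde u(y)=u(T(y))$. The value of the schedule is at most
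$$W+\int P(Y(\kappa))\,dK(\kappa)=W+\int_0^\infty\tilde up .$$

Consider two schedules for the blind version. The first runs the rigid tasks at the same times and water-fills in the remaining time, earning $W+\int\tilde ug$. The second only water-fills, earning $\int ug$. Hence
$$B\ge hW+h\int_0^\infty\tilde ug+(1-h)\int_0^\infty ug. \tag{4}$$

The delay $T(y)-y$ is nonnegative and nondecreasing. By log-concavity, $u(y+d)/u(y)$ is nonincreasing in both $y$ and $d\ge0$ wherever $u(y)>0$. So $\tilde u/u$ is nonincreasing on that set and lies in $[0,1]$. Consequently $\tilde u$ is almost everywhere an average of the functions $u\mathbf 1_{[0,s]}$ with $s\in[0,\infty]$.

Averaging Lemma 4 over these $s$ shows that the last two terms of (4) sum to at least $h\int\tilde up$. Thus $B$ is at least $h$ times the value of the given schedule. ∎

### Proof of Corollary 2

Both utility functions are log-concave, so by Theorem 4 it suffices to compute $h(u)$.

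**A certificate.** Let $\sigma$ be bounded, Lipschitz and nondecreasing, and let it vanish exactly on $x\le0$. Suppose that $v$ is a bounded Lipschitz function on $[0,\infty)$ with $v'=v-u(\tau)$ almost everywhere. Suppose also that $v(x)/\gamma$ is a supergradient of $\Phi$ at $\sigma(x)$ for all $x\ge0$. We claim that $h(u)=\gamma$.

Define $Z$ by $Z(0)=0$ and $Z'(\tau(x))=v(x)$. The function
$$\Phi(\tau)-Z(\tau)+\sigma v-\gamma\Phi(\sigma)$$
vanishes at $x=0$. The supergradient condition gives $\gamma(\Phi\circ\sigma)'=v\sigma'$ almost everywhere, so its derivative is $\sigma(u(\tau)-v+v')=0$. It is therefore identically zero. The supergradient inequality now reads
$$\gamma\Phi(s)\le\Phi(t)-Z(t)+sZ'(t)\qquad\text{for all }s,t\ge0,$$
with equality at $(s,t)=(\sigma(x),\tau(x))$.

Take any bounded nondecreasing $\hat\sigma\ge0$ that vanishes far to the left, and let $\hat\tau$ be its integral. Substitute $(s,t)=(\hat\sigma(x),\hat\tau(x))$ and integrate against $e^{-x}$. The terms in $Z$ form the derivative of $e^{-x}Z(\hat\tau(x))$, which integrates to zero. So (1) holds with constant $\gamma$ for every system of soft tasks, and it holds with equality for $\sigma$. By Lemma 3, this proves the claim.

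**The two utilities.** Both equal $1-t$ on an interval $[0,b]$ and vanish afterwards, with $b=1$ or $b=1/2$. Put $\omega=\sqrt{1/\gamma-1/4}$. Let
$$\sigma(x)=\frac{1-\gamma}{\gamma\omega}\,e^{x/2}\sin\omega x$$
from $x=0$ up to the first point $x_1$ where this equals $b$, and let $\sigma=b$ afterwards. On $[0,x_1]$ we have
$$\gamma(\sigma'-\sigma+1)=1-\tau. \tag{5}$$
Set $v=\gamma(1-\sigma)$ on $[0,x_1]$ and $v(x)=\int_0^\infty e^{-z}u(\tau(x+z))\,dz$ for $x>x_1$. The second piece is nonnegative and nonincreasing, and the supergradients of $\Phi$ at $b$ form the interval $[0,1-b]$. So we have a certificate provided that $\sigma$ increases up to $x_1$, that $\tau(x_1)\le b$, and that $v$ is continuous at $x_1$.

For $b=1$, choose $\gamma$ so that the first maximum of the displayed sine expression equals 1. This maximum occurs at $\omega x_1=\pi-\arctan2\omega$ and has value $(1-\gamma)e^{x_1/2}/\sqrt\gamma$. We obtain the stated equation, whose two sides change order between $\gamma=0.6645$ and $\gamma=0.665$. Equation (5) gives $\tau(x_1)=1$, so both pieces of $v$ vanish at $x_1$.

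For $b=1/2$, choose $\gamma$ so that $\sigma$ reaches $1/2$ with slope $1/(2\gamma)$. The two sides of this condition change order between $\gamma=0.6535$ and $\gamma=0.6545$. On this range $x_1\approx0.74$, which precedes the first maximum. Equation (5) gives $\tau(x_1)=(1-\gamma)/2<b$. The second piece of $v$ starts at
$$\int_0^{1-2\tau(x_1)}e^{-z}\big(1-\tau(x_1)-z/2\big)\,dz=\tfrac12-\tau(x_1)=\gamma/2,$$
which matches the first piece. ∎

### Proof of Proposition 1

Given a schedule $a$ for a task system and a number $m\ge1$, use the schedule $t\mapsto m\,a(t/m)$ in the blind version. We have $1-e^{-mz}\ge(1-e^{-m})\min(1,z)$. So by time $mt$ the new schedule finishes at least a $1-e^{-m}$ fraction of the weight that $a$ finishes by time $t$. Since $u_0(mt)\ge m^{-\nu}u_0(t)$, it follows that $\alpha(u_0)\ge(1-e^{-m})m^{-\nu}$. Letting $\nu\to0$ and then $m\to\infty$ proves the first claim.

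For an integer $b>1$, let $u_1=u_0\mathbf 1_{[0,b]}$ and $u=(u_0+u_1)/2$. By Lemma 2, the values $V$ and $B$ of a system of soft tasks are linear in the utility function. Let $V_0\ge V_1$ be its original values under $u_0$ and $u_1$. Under $u$,
$$\frac BV\ge\frac{h(u_0)V_0+(1-1/e)V_1}{V_0+V_1}\ge\frac{h(u_0)+1-1/e}{2}.$$
Fix $\nu$ small enough that the right side exceeds $0.81$. Then $h(u)>0.81$ for every $b$.

Now take a soft task of length 1 and weight 1, and a rigid task with runtime $b-1$ and rational weight $w$. Choose $w$ so that $wb^{-\nu}\to2/e$ as $b\to\infty$. Running the tasks in this order gives $V\ge1+wb^{-\nu}$.

If a schedule for the blind version finishes the rigid task by time $b$, it gives the soft task at most one unit of time before then. Its value is at most $1-1/e+b^{-\nu}+w(b-1)^{-\nu}$. Otherwise its value is at most $1+wb^{-\nu}/2$. Both bounds tend to $1+1/e$. Since $(1+1/e)/(1+2/e)<0.79$, we have $\alpha(u)<0.79$ for large $b$. ∎
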